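\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\Ta}{\mathcal{T}_{\mathrm{active}}}
\newcommand{\Rew}{\mathtt{Rew}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Online Resource Allocation with Replenishable Budgets:\\ A Short Proof by Counting Forced Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
In \emph{Online Resource Allocation} (ORA) with \emph{replenishable} budgets, an agent serves a stream of requests with actions that can both spend and restore resources. Chiefari, Stradi and Marchesi (2026) proved that a dual gradient method for this problem has $\mathcal O(\sqrt T)$ regret on stochastic inputs and $\mathcal O(\sqrt T)$ $\alpha$-regret on adversarial inputs. We give a self-contained proof of both theorems in about a page, for the same algorithm and learning rates and with smaller constants. The proof rests on one monotone quantity: the budget surplus of a resource plus its rescaled multiplier. This quantity grows by a fixed amount whenever a low budget forces the algorithm to skip a request, so the skipped requests can be counted directly. The count replaces the interval regret bounds and the two-phase comparator argument of the original analysis.
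\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Online Resource Allocation} (ORA) models an agent who answers $T$ requests, one at a time, out of limited stocks of $m$ resources. Each request shows what every action would earn and consume, but says nothing about later requests. A standard approach is to price the resources, act greedily at the current prices, and adjust the prices by gradient steps. When consumption is non-negative, this works well on stochastic and adversarial inputs alike \citep{blm23}.

\citet{csm} extended these \emph{best-of-both-worlds} guarantees to \emph{replenishable} budgets. In their model each resource starts with $\rho T$ units, consumption may be negative, and a void action restores at least $\beta$ units of every resource. Their algorithm is \emph{forced} to play the void action whenever some stock is low. Their main result, Theorems~4.2 and~4.4 of that paper, bounds its regret by $\mathcal O(m\sqrt T/(\rho+\beta))$ in both regimes.

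The original proof never bounds the number of forced rounds. It cancels that number against a lower bound on the cumulative Lagrangian penalty. The lower bound is obtained by splitting the horizon in two and applying an interval regret bound for online gradient descent (OGD) to each part, with a different comparator each time. This leads to the following question:
\begin{quote}
\centering
\emph{Can the forced rounds simply be counted?}
\end{quote}
They can, in a few lines and on every input sequence. Given the count, both theorems follow from one telescoping sum.

\subsection{Original Contribution}

Let $\nu\coloneqq\rho+\beta$ and let $\eta$ be the learning rate. For the algorithm of \citet{csm}, under their assumptions, we prove that:
\begin{itemize}
\item if $\eta\le 1/(2m)$, at most $\frac2\nu+\frac{3}{\eta\nu^2}$ rounds are forced, whatever the inputs;
\item for every $\eta>0$, the \emph{stochastic} regret and the \emph{adversarial} $\alpha$-regret are both at most
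\begin{equation}\label{eq:U}
U(\eta)\coloneqq\frac2\nu+\frac{3}{\eta\nu^2}+2m\eta T .
\end{equation}
\end{itemize}
Table~\ref{tab} evaluates $U$ at the two learning rates of the original theorems. Both values are below the original bounds for all $m,T\ge1$, so those theorems follow at full strength. The entire proof is in Appendix~\ref{app} and invokes no outside result.

\begin{table}[t]
\caption{Bounds on both the stochastic regret and the adversarial $\alpha$-regret, with $\nu=\rho+\beta$ and $\alpha=\nu/(1+\beta)$.}
\label{tab}
\medskip
\centering
\small
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{llcc}
\toprule
\textbf{Case} & \textbf{Learning rate} & \textbf{\citet{csm}} & \textbf{This paper: $U(\eta)$}\\
\midrule
$\beta$ known & $\eta=\dfrac{3}{2\nu\sqrt T}$ & $\dfrac{2+12m\sqrt T}{\nu}$ & $\dfrac{2+(2+3m)\sqrt T}{\nu}$\\
$\beta$ unknown & $\eta=\dfrac{3}{2\rho\sqrt T}$ & $\dfrac2\nu+\Bigl(\dfrac{6m\rho}{\nu^2}+\dfrac{6m}{\rho}\Bigr)\sqrt T$ & $\dfrac2\nu+\Bigl(\dfrac{2\rho}{\nu^2}+\dfrac{3m}{\rho}\Bigr)\sqrt T$\\
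\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Challenges}

Without replenishment the forced rounds form a final segment of the horizon, so it is enough to locate the first of them. With replenishment they are scattered among the other rounds, and different resources may cause them. Giving up after the first one is too costly when $\rho$ is much smaller than $\beta$. If $\rho T<1$, for instance, the very first round is forced.

We avoid following this pattern at all by tracking, for a resource $j$, the quantity
\[
W_t=\underbrace{B_{t,j}-\rho(T-t+1)}_{\text{stock minus planned future spending}}+\underbrace{\lambda_{t,j}/\eta}_{\text{rescaled price}} .
\]
In an ordinary round, whatever the first term loses is made up by the second. In a forced round, the first term gains at least $\nu$ and the second does not move. Thus $W_t/\nu$ is at least the number of forced rounds so far. On the other hand, prices are bounded, so $W_t$ is small whenever resource $j$ is scarce.

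This argument takes the place of three lemmas of \citet{csm}: the interval regret bound (Lemma~B.1), the bound on consumption in active rounds (Lemma~B.2), and the two-phase penalty estimate (Lemma~B.4). We also apply weak duality round by round, which removes the averaged multiplier and Jensen's inequality from the stochastic case.

\subsection{Related works}

\paragraph{Online Resource Allocation}
The closest precedent for our count is Proposition~2 of \citet{blm20}. For non-negative consumption, it uses a bound on the multipliers to show that the first depletion happens near the end of the horizon. \citet{bg19} argue similarly for a single budget. \citet{blm23} later replaced this step with a choice of comparator in the dual regret bound, and \citet{csm} follow that route. We return to the earlier idea and show that it counts all forced rounds, wherever they fall, with margin $\rho+\beta$ in place of $\rho$. Our use of weak duality is the standard one from these papers.

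\paragraph{Online Learning with Replenishment}
\citet{kk22} introduced bandits with non-monotonic resource use. \citet{bccf} gave best-of-both-worlds guarantees for that problem. Their work already contains the paused dual update, the two-phase analysis around the last forced round, and the mixture with the void action that yields the ratio $\alpha$. \citet{ylir} study ORA with replenishment that arrives from outside rather than through actions. Our model and algorithm are those of \citet{csm}, and we know of no other proof of their theorems. We keep their choice of a scarce resource at the last forced round and the mixture argument. Our bound on the multipliers is a condensed form of the argument for their Lemma~4.1.

\paragraph{Virtual Queues}
The vector $\lam_t/\eta$ is a virtual queue in the sense of \citet{neely10}, and Lemma~\ref{lem:drift} is the usual drift-plus-penalty computation. It is well known there that a queue dominates the accumulated constraint violation \citep{neely14}, and that a per-round Slater condition keeps it bounded on every sample path \citep{ny17}. \citet{cscm} use the first fact to control the violation of general constraints in ORA.

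\section{Preliminaries}

We recall the model of \citet{csm}. There are $T$ rounds, $m$ resources and an action set $\mathcal X$. Each resource has initial budget $\rho T$, where $\rho\in(0,1)$, and we write $\bm\rho=\rho\bm 1$. In round $t\in[T]\coloneqq\{1,\dots,T\}$ the agent sees an input $\gamma_t=(f_t,\bm b_t)$, with $f_t:\mathcal X\to[0,1]$ and $\bm b_t:\mathcal X\to[-1,1]^m$. It then picks $x_t\in\mathcal X$, earns $f_t(x_t)$ and consumes $\bm b_t(x_t)$. Its total reward is $\Rew\coloneqq\sum_{t}f_t(x_t)$, and it must ensure $\sum_t\bm b_t(x_t)\le T\bm\rho$. Inequalities between vectors are coordinatewise.

There are a \emph{void action} $\varnothing\in\mathcal X$ and a constant $\beta\in[0,1]$ such that every input satisfies $f_t(\varnothing)=0$ and $\bm b_t(\varnothing)\le-\beta\bm1$. Note that $\nu=\rho+\beta$ lies in $(0,2)$. As in the original paper, maxima are assumed to be attained and maximizers are selected measurably.

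\subsection{Lagrangian Formulation}

For $\lam\in\mathbb R^m_{\ge0}$, the Lagrangian and the dual function of round $t$ are
\[
\mathcal L_t(x,\lam)\coloneqq f_t(x)-\langle\lam,\bm b_t(x)-\bm\rho\rangle,
\qquad
D_t(\lam)\coloneqq\max_{x\in\mathcal X}\mathcal L_t(x,\lam).
\]

\subsection{Stochastic Setting}

Here the inputs are i.i.d.\ from an unknown distribution. Let $\OPT(\bm\gamma)$ be the largest value of $\sum_tf_t(y_t)$ over all $(y_1,\dots,y_T)\in\mathcal X^T$ with $\sum_t\bm b_t(y_t)\le T\bm\rho$. The benchmark is $\OPT_{\rm stoc}\coloneqq\E[\OPT(\bm\gamma)]$, and the \emph{regret} is
\[
R_T\coloneqq\OPT_{\rm stoc}-\E[\Rew].
\]

\subsection{Adversarial Setting}

Here the inputs are arbitrary, and the benchmark $\OPT_{\rm adv}\coloneqq\sum_t\max_{x\in\mathcal X}f_t(x)$ ignores the budgets. The \emph{$\alpha$-regret} is
\[
\alpha\text{-}R_T\coloneqq\alpha\,\OPT_{\rm adv}-\Rew,
\qquad\text{where }\alpha\coloneqq\frac{\rho+\beta}{1+\beta}\in(0,1).
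\]

\section{Algorithm}

Algorithm~\ref{alg} is the method of \citet{csm}, with $[\,\cdot\,]_+$ denoting the coordinatewise positive part. We write $\Ta$ for the set of active rounds and $N\coloneqq T-|\Ta|$ for the number of forced rounds.

\begin{algorithm}[ht]
\caption{\textsc{Replenishing Dual Gradient Descent} \citep{csm}}
\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\eta$, $\rho$
\State $\lam_1\gets\bm0$, $\bm B_1\gets T\bm\rho$
\For{$t=1,\dots,T$}
\State Observe $(f_t,\bm b_t)$
\If{$B_{t,i}<1$ for some $i\in[m]$} \Comment{Forced round}
\State $x_t\gets\varnothing$, \quad $\lam_{t+1}\gets\lam_t$
\Else \Comment{Active round}
\State $x_t\gets\argmax_{x\in\mathcal X}\mathcal L_t(x,\lam_t)$, \quad $\lam_{t+1}\gets[\lam_t+\eta(\bm b_t(x_t)-\bm\rho)]_+$
\EndIf
\State $\bm B_{t+1}\gets\bm B_t-\bm b_t(x_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

A stock can fall only in an active round, when it is at least $1$ and falls by at most $1$. Hence $\bm B_t\ge\bm0$ throughout, and the budget constraints always hold.

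\section{Theoretical results}\label{sec:results}

We first count the forced rounds and then derive the two regret bounds. The link is the inequality
\[
\Rew\ge\sum_{t\in\Ta}D_t(\lam_t)-2m\eta T,
\]
which comes from summing the increments of $\|\lam_t\|_2^2$ (Lemma~\ref{lem:drift}).

\subsection{Bounding the Number of Forced Rounds}

\begin{lemma}\label{lem:count}
If $0<\eta\le1/(2m)$, then on every input sequence Algorithm~\ref{alg} satisfies
\[
N\le\frac2\nu+\frac{3}{\eta\nu^2}.
\]
\end{lemma}

Comparing the greedy action with the void action shows that no multiplier ever exceeds $3/\nu$. Just after the last forced round, the quantity $W_t$ of a scarce resource is therefore at most $2+3/(\eta\nu)$. It is also at least $\nu N$. Appendix~\ref{app} gives the details.

\subsection{Stochastic Setting}

\begin{theorem}\label{thm:stoc}
On i.i.d.\ inputs, Algorithm~\ref{alg} satisfies $R_T\le U(\eta)$ for every $\eta>0$. In particular,
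\begin{align*}
\eta=\frac{3}{2(\rho+\beta)\sqrt T}\quad&\text{gives}\quad R_T\le\frac{2+(2+3m)\sqrt T}{\rho+\beta},\\
\eta=\frac{3}{2\rho\sqrt T}\quad&\text{gives}\quad R_T\le\frac{2}{\rho+\beta}+\Bigl(\frac{2\rho}{(\rho+\beta)^2}+\frac{3m}{\rho}\Bigr)\sqrt T .
\end{align*}
\end{theorem}

By weak duality, $D_t(\lam_t)$ is at least $\OPT_{\rm stoc}/T$ in conditional expectation. Each active round thus covers its share of the benchmark, and each forced round loses at most $1$. The regret is then at most $\E[N]+2m\eta T$.

\begin{remark}
The choice $\eta=1/(\nu\sqrt{mT})$ gives $U(\eta)=(2+5\sqrt{mT})/\nu$, which lowers the dependence on $m$ to $\sqrt m$. The original analysis also yields this order if its Euclidean bound on the multipliers is used in place of its $\ell_1$ bound.
\end{remark}

\subsection{Adversarial Setting}

\begin{theorem}\label{thm:adv}
On every input sequence, Algorithm~\ref{alg} satisfies $\alpha\text{-}R_T\le U(\eta)$ for every $\eta>0$. In particular, the two explicit bounds of Theorem~\ref{thm:stoc} hold for $\alpha\text{-}R_T$ at the same learning rates.
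\end{theorem}

Only the lower bound on the dual function changes. Mixing the best action with the void action gives $D_t(\lam_t)\ge\alpha\max_xf_t(x)$.

\section{Discussion and Open Problems}

The bound~\eqref{eq:U} separates two losses. Moving the prices costs at most $2m\eta T$, and enforcing the hard budgets costs at most one unit per forced round. Lemma~\ref{lem:count} also has a meaning of its own, since it limits the number of requests turned away for lack of stock on every run.

Two extensions proposed by \citet{csm} are not settled here.
\begin{itemize}
\item If the void action replenishes only in expectation, $W_t$ need not be monotone along each sample path, and the bound on the multipliers needs a probabilistic substitute.
\item If each resource has its own replenishing action, a forced round may raise $W_t$ for one resource and lower it for another. It would be interesting to find a combination of these quantities that still counts the forced rounds.
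\end{itemize}

\newpage
\appendix
\section{Omitted Proofs and Lemmas of Section~\ref{sec:results}}\label{app}

Both regrets are at most $T$, and $U(\eta)>T$ when $2m\eta>1$. We therefore assume $2m\eta\le1$ throughout.

\begin{lemma}\label{lem:drift}
On every input sequence,
\begin{align}
\frac{\|\lam_{t+1}\|_2^2-\|\lam_t\|_2^2}{2\eta}&\le f_t(x_t)-D_t(\lam_t)+2m\eta\qquad\text{for all }t\in\Ta,\label{eq:drift}\\
\Rew&\ge\sum_{t\in\Ta}D_t(\lam_t)-2m\eta T.\label{eq:rew}
\end{align}
\end{lemma}

\begin{proof}
Let $t$ be active and put $\bm g=\bm b_t(x_t)-\bm\rho$. Then $\|\bm g\|_2^2\le4m$, and $\langle\lam_t,\bm g\rangle=f_t(x_t)-D_t(\lam_t)$ by the choice of $x_t$. Expanding $\|\lam_{t+1}\|_2^2\le\|\lam_t+\eta\bm g\|_2^2$ gives~\eqref{eq:drift}. Now sum over the active rounds. Since $\lam_1=\bm0$ and forced rounds leave $\lam_t$ unchanged, the left sides add up to $\|\lam_{T+1}\|_2^2/(2\eta)\ge0$. This gives~\eqref{eq:rew}.
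\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $\|\lam_{t+1}\|_2>\|\lam_t\|_2$, then $t$ is active and, by~\eqref{eq:drift},
\[
\nu\|\lam_t\|_1\le\mathcal L_t(\varnothing,\lam_t)\le D_t(\lam_t)\le f_t(x_t)+2m\eta\le2 .
\]
Each coordinate grows by at most $\eta$, so in this case $\|\lam_{t+1}\|_2\le\|\lam_{t+1}\|_1\le2/\nu+m\eta\le3/\nu$, using $m\eta\le 1/2\le1/\nu$. The Euclidean norm starts at $0$ and every increase ends at or below $3/\nu$. Hence no multiplier ever exceeds $3/\nu$.

We may assume $N\ge1$. Let $\tau$ be the last forced round and choose $j$ with $B_{\tau,j}<1$, so that $B_{\tau+1,j}<2$. Put
\[
W_t\coloneqq B_{t,j}-\rho(T-t+1)+\lambda_{t,j}/\eta .
\]
Then $W_1=0$, and
\[
W_{t+1}-W_t=\frac{\lambda_{t+1,j}-\lambda_{t,j}}{\eta}-\bigl(b_{t,j}(x_t)-\rho\bigr)\ge
\begin{cases}
0&\text{if $t$ is active, since }[z]_+\ge z,\\
\nu&\text{if $t$ is forced, since }\lam_{t+1}=\lam_t\text{ and }x_t=\varnothing.
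\end{cases}
\]
All $N$ forced rounds lie in $[\tau]$, so
\[
\nu N\le W_{\tau+1}\le B_{\tau+1,j}+\frac{\lambda_{\tau+1,j}}{\eta}\le2+\frac{3}{\eta\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
Let $v\coloneqq\OPT_{\rm stoc}/T\le1$ and fix $\lam\ge\bm0$. Every sequence $(y_t)$ with $\sum_t\bm b_t(y_t)\le T\bm\rho$ satisfies $\sum_tf_t(y_t)\le\sum_t\mathcal L_t(y_t,\lam)\le\sum_tD_t(\lam)$. The inputs are identically distributed, so $\E[D_t(\lam)]\ge v$ for each $t$.

Both $\lam_t$ and the event $\{t\in\Ta\}$ are determined by $\gamma_1,\dots,\gamma_{t-1}$, which are independent of $\gamma_t$. Conditioning on them gives $\E[\mathbb I\{t\in\Ta\}D_t(\lam_t)]\ge v\,\mathbb P(t\in\Ta)$. By~\eqref{eq:rew} and Lemma~\ref{lem:count},
\[
R_T\le vT-v\,\E[T-N]+2m\eta T\le\E[N]+2m\eta T\le U(\eta).
\]
The explicit bounds are the cases $c=\nu$ and $c=\rho$ of $U\bigl(\frac{3}{2c\sqrt T}\bigr)=\frac2\nu+\bigl(\frac{2c}{\nu^2}+\frac{3m}{c}\bigr)\sqrt T$.
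\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $x_t^*$ maximize $f_t$. Since $\alpha\bm b_t(x_t^*)+(1-\alpha)\bm b_t(\varnothing)\le(\alpha-(1-\alpha)\beta)\bm1=\bm\rho$, we have
\[
D_t(\lam_t)\ge\alpha\mathcal L_t(x_t^*,\lam_t)+(1-\alpha)\mathcal L_t(\varnothing,\lam_t)\ge\alpha f_t(x_t^*).
\]
By~\eqref{eq:rew} and Lemma~\ref{lem:count},
\[
\alpha\text{-}R_T\le\sum_{t\notin\Ta}\alpha f_t(x_t^*)+2m\eta T\le N+2m\eta T\le U(\eta).\qedhere
\]
\end{proof}

\end{document}
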